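# Dimension-free minimax regret for conditionally similar tests in the homoskedastic Gaussian IV model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian instrumental variables experiment with one endogenous regressor, any number of instruments, and known homoskedastic (Kronecker) covariance. For an arbitrary set of alternatives, an information index determines the sample size at which both error probabilities can vanish, up to a factor arbitrarily close to one. A single conditional Neyman–Pearson test attains this threshold. The same construction gives three finite-sample results whose constants do not depend on the number of instruments. First, under any restriction on the direction of the first stage, one conditionally similar test reaches a given power with at most a constant multiple of the sample needed by the maximin test tailored to the true coefficient and instrument strength. Second, matching $M$ given tests at a fixed power target costs a factor of order $1+\sin^2\psi\log M$ in sample size, where $\psi$ is the angle between the true and hypothesized coefficients. This order is sharp. Third, every estimator has an exactly similar confidence set whose expected angular length, with a slightly larger sample, is at most a constant times the estimator's error at each normalized first stage. Here error is measured by a quantile, in the worst case over the coefficient.

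## 1 Introduction

Conditioning gives exact size under weak identification (Moreira, 2003), but it does not say which alternatives a test should target. With many instruments this choice matters greatly. A researcher may believe that the first stage is sparse, ordered, or otherwise structured, while knowing neither its strength nor the coefficient of interest. We ask how much must be lost by using one conditionally similar test for all of these possibilities.

Our contribution is to answer this question, up to constants, for every first-stage structure in the homoskedastic Gaussian model. Aradillas Fernández (2026) poses the minimax regret problem over the full conditionally similar class. For one instrument and a finite grid of alternatives, he approximates its solution by averaging conditional best responses. His guarantee is relative to the minimax value and does not say how large that value is. For an unrestricted first stage, Andrews, Moreira and Stock (2006) find numerically that the conditional likelihood ratio test is close to a two-sided invariant power envelope, and Andrews, Marmer and Yu (2019) show that the gap is not always negligible. Both analyses rest on rotation invariance, which is lost once the first stage is restricted.

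We measure regret in units of sample size and show that it is bounded by a constant depending only on the level and the target power (Theorem 2). The bound comes from a characterization of all testable sets of alternatives (Theorem 1). Roughly, alternatives within angle $s$ of the null can be rejected if and only if their first stages can be distinguished from zero with Kullback–Leibler information of order $1/s^2$. No further condition links different values of $s$.

The necessity half of this characterization applies even to procedures that are not robust to weak identification. We can therefore match tests that do not control size globally (Theorem 3), and we can attach an exact confidence set of comparable width to any estimator (Theorem 4). In nonparametric and sparse regression, by contrast, honest confidence intervals generally cannot adapt as estimators do (Low, 1997; Cai and Guo, 2017).

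The tests we construct maximize weighted average power among similar tests, as in Moreira and Moreira (2019) and Montiel Olea (2020). What is new is the choice of weights and the guarantee. Mikusheva and Sun (2022) give the strength needed for consistent testing with an unrestricted first stage, and Belloni et al. (2012) construct procedures for sparse first stages. Detection of a Gaussian mean in an arbitrary set, with no nuisance parameter, is studied by Addario-Berry et al. (2010), Abdalla, Paouris and Vershynin (2026), and arXiv:2612.47594. The last of these uses a Gaussian reverse Hölder inequality, a relative of the smoothing step below. Our minimum-information weights are the I-projections of Csiszár (1975), used for testing by Grünwald, de Heide and Koolen (2024). Our task is to pass from detection to exact inference on the coefficient, simultaneously at all distances from the null.

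## 2 Setup and Algorithm

### 2.1 Testing problem

We observe $k$-vectors of reduced-form and first-stage estimates,
$$
\begin{pmatrix}\hat{\boldsymbol\delta}\\ \hat{\boldsymbol\pi}\end{pmatrix}\sim N\left(\begin{pmatrix}\boldsymbol\pi\beta\\ \boldsymbol\pi\end{pmatrix},\ \Omega\otimes H\right),
$$
where $\Omega$ ($2\times2$) and $H$ ($k\times k$) are known and positive definite. When $k=1$, every positive definite covariance matrix has this form.

The matrix $X=H^{-1/2}[\hat{\boldsymbol\delta},\hat{\boldsymbol\pi}]\Omega^{-1/2}$ has independent unit-variance entries and mean $\nu(\cos\omega,\sin\omega)$. Here $\omega$ is the angle of the line through $\Omega^{-1/2}(\beta,1)'$, and
$$
\nu=\pm\{(\beta,1)\Omega^{-1}(\beta,1)'\}^{1/2}H^{-1/2}\boldsymbol\pi
$$
is the normalized first stage. This parametrization follows Chamberlain (2007). After adding the point $\beta=\infty$, values of $\beta$ correspond one-to-one to angles modulo $\pi$.

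To test $\beta=\beta_0$, with angle $\omega_0$, let $U=X(\cos\omega_0,\sin\omega_0)'$ and $S=X(-\sin\omega_0,\cos\omega_0)'$. These are independent, with
$$
S\sim N(\nu\sin\psi,I_k),\qquad U\sim N(\nu\cos\psi,I_k),\qquad \psi=\omega-\omega_0. \tag{1}
$$
We choose the sign of $\nu$ so that $\psi\in(-\pi/2,\pi/2]$, and write $\theta=(\nu,\psi)$. The null is $\psi=0$ with $\nu$ unrestricted. The *null partner* of $\theta$ is $\theta^\circ=(\nu,0)$. Multiplying the sample size by $n$ replaces $\theta$ by $\sqrt n\,\theta:=(\sqrt n\,\nu,\psi)$.

A test is a measurable function $\varphi(s,u)\in[0,1]$. Throughout, $Z$ is a standard normal vector and $\Phi$ is the standard normal CDF. The conditionally similar class is
$$
\mathcal C_\alpha=\{\varphi:\mathbb E\varphi(Z,u)=\alpha\text{ for almost every }u\}.
$$

Power regret relative to the pointwise envelope becomes uninformative as $k$ grows. Fix $\psi\ne0$ and suppose $|\nu|\to\infty$ with $|\nu|^4/k\to0$. The envelope then tends to one, while every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over directions of $\nu$ (see (14) below). We therefore compare sample sizes.

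Fix $0<\alpha<p<1$ and a nonempty set $K$ of unit vectors, the allowed first-stage directions. For $\psi\neq0$, define:

- $n_K(\psi)$, the infimum of those $n$ for which some level-$\alpha$ test has power at least $p$ on $\sqrt nK\times\{\psi\}$. This test may depend on $n$ and $\psi$ and need not be similar.
- $n_K(\varphi,\psi)$, the infimum of those $n$ for which the fixed test $\varphi$ has power at least $p$ on $\sqrt{n'}K\times\{\psi\}$ for all $n'\ge n$.

The regret of $\varphi$ is
$$
\mathcal R(\varphi,K)=\sup_{\psi\ne0}\frac{n_K(\varphi,\psi)}{n_K(\psi)}.
$$

### 2.2 Conditional best responses and weights

For a probability distribution $w$ on $\mathbb R^k$, let $P_w=\int N(\nu,I_k)\,w(d\nu)$. Its density with respect to $P_0=N(0,I_k)$ is
$$
G_w(y)=\int e^{\nu'y-|\nu|^2/2}\,w(d\nu).
$$
This function is finite, positive and log-convex. The *information* in a set $K\subset\mathbb R^k$ is
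$$
D(K)=\inf\{\mathrm{KL}(P_w\|P_0): w\text{ is finitely supported on }K\},\qquad D(\emptyset)=\infty. \tag{2}
$$
For a known first stage, $D(\{\nu\})=|\nu|^2/2$. In general, (2) is a convex program that involves neither $\psi$ nor a size constraint.

For a nonempty set $\Theta$ of alternatives, define
$$
K_s(\Theta)=\{\nu:(\nu,\psi)\in\Theta\text{ for some }\psi\text{ with }|\sin\psi|\le s\},\qquad
\iota(\Theta)=\inf_{0<s\le1}s^2D(K_s(\Theta)).
$$

Our tests use product weights. The first stage has a symmetric distribution $w$, and the angle is uniform on the $2B$ points $\vartheta_l=(2l-1)\pi/(4B)$, $l=-B+1,\dots,B$. The conditional best response $\varphi_w$ rejects when
$$
L_w(s,u)=\frac1{2B}\sum_lG_w(u\cos\vartheta_l+s\sin\vartheta_l) \tag{3}
$$
exceeds $c_w(u)$, the smallest $(1-\alpha)$-quantile of $L_w(Z,u)$. Ties are randomized so that $\varphi_w\in\mathcal C_\alpha$. Since $L_w$ is even and convex in $s$, the test is unbiased by Anderson's inequality.

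> **Algorithm 1: Conditionally similar testing with minimum-information weights**
>
> **Require:** Level $\alpha$; tolerance $\epsilon\in(0,1]$; countably many nonempty sets $K_i\subset\mathbb R^k$; finite numbers $d_i\le D(K_i)$ with $\sum_ie^{-d_i/4}\le1$.
>
> 1. Set $\eta=\epsilon/3$. Take the smallest $B$ with $\cos^2(\pi/4B)\ge1/(1+\eta)$.
> 2. For each $i$, choose a centered closed ball that meets $K_i$ and whose boundary sphere has information at least $d_i$.
> 3. Minimize $\mathrm{KL}(P_v\|P_0)$ over distributions $v$ on the closure of the part of $K_i$ in the ball. Do the same on the sphere.
> 4. Let $v_i$ be the average of the two minimizers and their reflections through the origin. Let $w_i$ be $v_i$ rescaled by $\nu\mapsto\nu/\sqrt{1+\eta}$.
> 5. **Return** $\varphi_w$ with $w\propto\sum_ie^{-d_i/4}w_i$.

The sphere is there to handle unbounded sets, and any sufficiently large radius works by (13). The weights on the coefficient depend only on $\epsilon$. For $\epsilon=1$, four values of $\beta$ suffice.

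### 2.3 Algorithm guarantees

**Proposition 1.** *There are $c,C>0$, depending only on $\epsilon$, such that the output of Algorithm 1 satisfies*
$$
1-\mathbb E_{(\sqrt n\nu,\psi)}\varphi_w\le\frac C\alpha\exp(-c\,d_i\sin^2\psi)
$$
*for every $i$, every $\nu\in K_i$, every $n\ge1+\epsilon$ and every $\psi$.*

The number of sets enters only through the summability condition on the $d_i$. Once that condition holds, it does not appear in the power bound.

Our main result shows that the index $\iota$ is also necessary. Write $\mathrm{kl}(p,\alpha)=p\log\frac p\alpha+(1-p)\log\frac{1-p}{1-\alpha}$.

**Theorem 1 (Testable sets).** *For each $\epsilon\in(0,1]$ there are $c,C>0$, depending only on $\epsilon$, such that the following hold in model (1) for every $k$, every $\alpha\in(0,1)$ and every nonempty set of alternatives $\Theta$.*

1. *Suppose a test has power at least $p>\alpha$ on $\Theta$, and rejects with probability at most $\alpha$ at $\nu=0$ and at the null partners of points of $\Theta$. Then*
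$$
\mathrm{kl}(p,\alpha)\le C\{1+\iota(\sqrt{1+\epsilon}\,\Theta)\}.
$$
2. *Some $\varphi_w\in\mathcal C_\alpha$ has power at least $1-(C/\alpha)e^{-c\,\iota(\Theta)}$ on $\sqrt n\,\Theta$, for all $n\ge1+\epsilon$.*

Part 1 covers all level-$\alpha$ tests. Along any sequence of problems, both error probabilities can vanish on $\Theta$ only if $\iota(\sqrt{1+\epsilon}\,\Theta)\to\infty$. They can vanish, using conditionally similar tests, if $\iota(\Theta/\sqrt{1+\epsilon})\to\infty$.

For a set of directions $K$, let $\lambda_K(x)=\inf\{\lambda>0:D(\sqrt\lambda K)\ge x\}$.

**Theorem 2 (Bounded regret).** *There is $\kappa$, depending only on $(\alpha,p)$, such that for every $k$ and every nonempty set $K$ of unit vectors, one test $\varphi_w\in\mathcal C_\alpha$ satisfies*
$$
\kappa^{-1}\lambda_K(1/\sin^2\psi)\le n_K(\psi)\le n_K(\varphi_w,\psi)\le\kappa\,\lambda_K(1/\sin^2\psi)\qquad\text{for all }\psi\ne0.
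$$
*In particular, $\inf_{\varphi\in\mathcal C_\alpha}\mathcal R(\varphi,K)\le\kappa^2$.*

The next result compares tests point by point, with no set $K$. Say that a test *separates* an alternative $\theta$ if it rejects with probability at least $p$ at $\theta$ and at most $\alpha$ at $\theta^\circ$. Its behavior at other null values is unrestricted.

**Theorem 3 (Matching a list of tests).** *There is $\kappa$, depending only on $(\alpha,p)$, with the following properties in model (1).*

1. *For every $k$ and all tests $\varphi_1,\varphi_2,\dots$, one test $\varphi_w\in\mathcal C_\alpha$ has power at least $p$ at $\sqrt n\,\theta$ whenever some $\varphi_i$ separates $\theta=(\nu,\psi)$ and*
$$
n\ge\kappa(1+\sin^2\psi\,\log i).
$$
2. *For every $M$ and $\psi\in(0,\pi/2]$, with $k=M$, there are level-$\alpha$ tests $\varphi_1,\dots,\varphi_M$ and alternatives $\theta_1,\dots,\theta_M$ at angle $\psi$ such that $\varphi_i$ separates $\theta_i$, and a level-$\alpha$ test can have power at least $p$ at every $\sqrt n\,\theta_i$ only if $n\ge\kappa^{-1}(1+\sin^2\psi\,\log M)$.*

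Thus, at angle $\psi$, about $\exp(1/\sin^2\psi)$ procedures can be combined at constant cost.

Finally, consider confidence sets. Valid sets for $\beta$ have infinite expected length (Dufour, 1997), so we measure length and distance on the circle of angles modulo $\pi$. For a possibly randomized estimator $\hat\omega$, define
$$
\operatorname{err}(\nu)=\inf\big\{e>0:\Pr_{\nu,\omega}\{\operatorname{dist}(\hat\omega,\omega)\le e\}\ge3/4\text{ for all }\omega\in\mathbb R\big\}.
$$

**Theorem 4 (Exact inference for any estimator).** *For each $\epsilon\in(0,1]$ there is $C$, depending only on $\epsilon$, such that the following holds in model (1). For every $k$, $\alpha$ and estimator $\hat\omega$, inverting a test $\varphi_w$ gives a confidence set $\mathrm{CS}$ with coverage exactly $1-\alpha$ at every parameter value and*
$$
\mathbb E_{\sqrt n\nu,\omega}[\operatorname{length}(\mathrm{CS})]\le\frac C\alpha\operatorname{err}(\nu)\qquad\text{for all }\nu,\ \omega\text{ and }n\ge1+\epsilon.
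$$

The estimator may rely on first-stage assumptions that fail elsewhere in the parameter space. The confidence set remains valid there, and is short at every first stage where the estimator is accurate.

**The role of the covariance assumption.** Suppose the covariance $\Sigma$ satisfies $\Omega\otimes H\preceq\Sigma\preceq\chi\,\Omega\otimes H$. Adding independent noise passes from each of these three experiments to the next. Our constructions therefore give exactly similar randomized procedures under $\Sigma$, at the cost of a further factor $\chi$ in sample size.

Some such restriction is needed for Theorem 3. Let $k=2$ and $\beta_0=0$. Let $\hat{\boldsymbol\delta}$ and $U=\hat{\boldsymbol\pi}-b\,e_2e_1'\hat{\boldsymbol\delta}$ be independent with identity covariances. The test $\mathbf 1\{U_2<-2\}$ rejects with probability $\Phi(-2)$ at every null with $\boldsymbol\pi\propto e_1$, and with probability $\Phi(2)$ at $(\beta,\boldsymbol\pi)=(4/b,e_1)$. With $n$ times the sample, any level-$\alpha$ test has power at most $\Phi(\Phi^{-1}(\alpha)+4\sqrt n/b)$ at that point. This tends to $\alpha$ as $b\to\infty$.

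## 3 An illustration

Theorem 2 reduces the testing problem to calculating $\lambda_K$. We do this for three restrictions on the normalized first stage.

**Proposition 2.** *For $k\ge2$, $1\le r\le k$ and $x\ge1$, the following hold up to absolute constant factors.*

| First-stage directions $K$ | $\lambda_K(x)$ |
|---|---|
| All unit vectors | $x+\sqrt{kx}$ |
| At most $r$ nonzero entries | $x+r\log(1+\sqrt{kx}/r)$ |
| $\nu_1\ge\dots\ge\nu_k\ge0$ | $x+\sqrt{x\log k}$ |

Setting $x=1/\sin^2\psi$ gives the strength $|\nu|^2$ needed to reject at angle $\psi$. In each row, the first term is the cost when the direction is known, and the second is the cost of learning it.

At a fixed angle, the first row gives the $\sqrt k$ boundary of Mikusheva and Sun (2022). The other rows then agree with the detection rates of Collier, Comminges and Tsybakov (2017) and Wei, Wainwright and Guntuboyina (2019). The table extends these boundaries to all angles. For example, knowing the signs and ranking of the first-stage coefficients is worth as much as reducing $k$ instruments to $\log k$. In each row, one exactly similar test attains the whole curve without knowing the strength.

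## 4 Conclusion

In the homoskedastic Gaussian IV model, attainable power is governed, up to rescaling the sample size, by how well the first stage can be detected. Minimum-information weights on the first stage and a fixed grid on the coefficient yield a conditional best response with bounded regret in every dimension. The same construction turns the accuracy of any estimator into an exact confidence set. Our constants are not optimized, and we make no claim that the weights can be computed quickly for every set $K$. Finding the best regret constant remains open.

## A Proofs of Main Results

We use four known facts.

**(F1)** If $A\subset\mathbb R^k$ is convex with nonempty interior, then $v\mapsto\Phi^{-1}(\Pr\{v+Z\in A\})$ is concave (Ehrhard, 1983). If $A$ is convex and symmetric, then $\Pr\{tv+Z\in A\}$ is nonincreasing in $t\ge0$ (Anderson, 1955).

**(F2)** Let $\eta>0$, $\rho=(1+\eta)^{-1/2}$ and $T_\rho F(y)=\mathbb EF(\rho y+\sqrt{1-\rho^2}Z)$. If $F>0$ and $|\log F|$ grows at most linearly, then
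$$
\mathbb E[T_\rho F(Z)^{-\eta}]\le\exp\{-\eta\,\mathbb E\log F(Z)\}.
$$
This is reverse hypercontractivity (Borell, 1982) with exponents $0$ and $-\eta$.

**(F3)** For finitely supported $w$, let $d_w(\lambda)$ be the divergence of the law of $\sqrt\lambda\,\nu+Z$, $\nu\sim w$, from $P_0$. Then $d_w$ is convex and nondecreasing, with $d_w(0)=0$. Indeed, by Guo, Shamai and Verdú (2005), its derivative is $\frac12\mathbb E|\mathbb E[\nu\mid\sqrt\lambda\nu+Z]|^2$, which is nondecreasing in $\lambda$. Consequently,
$$
D(\sqrt nK)\ge nD(K)\qquad(n\ge1). \tag{4}
$$

**(F4)** $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$ whenever the right side is defined.

### A.1 Proof of Proposition 1

*Step 1: detecting the first stage.* For distributions $v$ on a ball of radius $R$, we have $|\log G_v(y)|\le R|y|+R^2/2$. By dominated convergence, $\mathrm{KL}(P_v\|P_0)=\mathbb E[G_v(Z)\log G_v(Z)]$ is weakly continuous in $v$. Taking the closure of a bounded set therefore leaves $D$ unchanged. Also, on a compact set $K'$ the minimum over all distributions is attained and equals $D(K')$.

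Let $v^*$ be a minimizer and $\nu\in K'$. The right derivative of the objective along $(1-h)v^*+h\delta_\nu$ at $h=0$ is nonnegative, which gives
$$
\mathbb E\log G_{v^*}(\nu+Z)\ge D(K').
$$

The function $G_{v_i}$ is at least a quarter of each of its four components. It is even and log-convex, so $t\mapsto\mathbb E\log G_{v_i}(t\nu+Z)$ is nondecreasing for $t\ge0$. Each $\nu\in K_i$ either lies in the ball or is a multiple, greater than one, of a point on the sphere. Hence
$$
\mathbb E\log G_{v_i}(t\nu+Z)\ge d_i-\log4\qquad(\nu\in K_i,\ t\ge1).
$$

Direct integration gives $G_{w_i}=T_\rho G_{v_i}$. Applying (F2) to $F(z)=G_{v_i}(\rho t\nu+z)$ yields
$$
\mathbb E[G_{w_i}(t\nu+Z)^{-\eta}]\le(4e^{-d_i})^\eta\qquad(t\ge\sqrt{1+\eta}).
$$
The summability condition gives $G_w\ge e^{-d_i/4}G_{w_i}$. By Markov's inequality,
$$
\Pr\{\log G_w(t\nu+Z)\le d_i/2\}\le4e^{-\eta d_i/4}\qquad(\nu\in K_i,\ t\ge\sqrt{1+\eta}). \tag{5}
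$$

*Step 2: reducing to a ray.* Fix $i$, $\nu\in K_i$ and $n\ge1+\epsilon$, and write $d=d_i$. Since $L_w$ is even in $s$, we may assume $\psi\ge0$. Define
$$
r=\max_l\cos(\psi-\vartheta_l),\qquad \mu=r\sqrt n\,\nu,\qquad \Delta=\sin\vartheta_1\sin\psi,\qquad Y_t=\log G_w(t\mu+Z).
$$
We have $r\ge\cos\vartheta_1$, so $r^2n\ge(1+\epsilon)/(1+\eta)\ge1+\eta$. Thus (5) applies to $Y_1$. At the parameter $(\sqrt n\nu,\psi)$, one term of the sum in $L_w(S,U)$ has the law of $e^{Y_1}$.

Now replace $S$ by an independent $S^*\sim N(0,I_k)$. The argument of term $l$ has mean $\sqrt n\,\nu\cos\vartheta_l\cos\psi$, and
$$
0\le\cos\vartheta_l\cos\psi\le\cos\vartheta_1\cos\psi=\cos(\psi-\vartheta_1)-\Delta\le(1-\Delta)r.
$$
By the second part of (F1) and a union bound, $\Pr\{L_w(S^*,U)>e^q\}\le2B\Pr\{Y_{1-\Delta}>q\}$ for every real $q$. If $c_w(U)>e^q$, the conditional probability of the event on the left, given $U$, exceeds $\alpha$. Markov's inequality therefore gives
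$$
1-\mathbb E_{(\sqrt n\nu,\psi)}\varphi_w\le\frac{2B}\alpha\Pr\{Y_{1-\Delta}>q\}+\Pr\{Y_1\le q+\log(2B)\}. \tag{6}
$$

*Step 3: separating $Y_{1-\Delta}$ from $Y_1$.* Put $x=d\Delta^2$, so that $x\le d\Delta\le d$. We may assume that $x$ exceeds a large constant depending on $\epsilon$. Otherwise the proposition holds by enlarging $C$.

Since $\mathbb Ee^{Y_0}=1$, we have $\Pr\{Y_0>d/8\}\le e^{-d/8}$. Let $z=\Phi^{-1}(1-e^{-d/8})$. For large $d$, $z\ge\sqrt{d/8}$. Set
$$
t_1=1-\Delta,\qquad t_2=1-2\Delta/3,\qquad t_3=1-\Delta/3,
$$
and let $q$ be the larger of $d/4$ and a median of $Y_{t_2}$.

By (F1), $g(t)=\Phi^{-1}(\Pr\{Y_t\le q\})$ is concave. It satisfies $g(0)\ge z$ and $g(t_2)\ge0$. Hence $g(t_1)\ge(1-t_1/t_2)z\ge\Delta z/3$, and
$$
\Pr\{Y_{1-\Delta}>q\}\le\Phi(-\Delta z/3)\le e^{-x/144}. \tag{7}
$$

It remains to bound the last term of (6). If $q=d/4$, then $q+\log(2B)\le d/2$, and (5) bounds that term by $4e^{-\eta d/4}$.

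Otherwise $q$ is a median of $Y_{t_2}$. The concave function $\tilde g(t)=\Phi^{-1}(\Pr\{Y_t<q\})$ has $\tilde g(0)\ge z$ and $\tilde g(t_2)\le0$. Hence $\tilde g(t_3)\le-(t_3-t_2)z/t_2\le-\Delta z/3$. So, outside an event of probability at most $e^{-x/144}+e^{-d/8}$, both $Y_{t_3}\ge q\ge d/4$ and $Y_0\le d/8$. In that case, convexity of $t\mapsto Y_t$ gives
$$
Y_1\ge Y_{t_3}+\frac{1-t_3}{t_3}(Y_{t_3}-Y_0)\ge q+\frac{d\Delta}{24}>q+\log(2B).
$$

Combining these bounds with (6) and (7), the type II error is at most
$$
(2B/\alpha+1)e^{-x/144}+e^{-d/8}+4e^{-\eta d/4}.
$$
Since $x=d\sin^2\vartheta_1\sin^2\psi$, the proposition follows. ∎

### A.2 An information bound

The angle may vary with the first stage inside $\Theta$. The following lemma shows that this variation adds only a bounded amount of information.

**Lemma 1.** *Take a finitely supported distribution of $(\nu,\psi)$ with $|\sin\psi|\le s$. Let $w$ be its $\nu$-marginal. Let $Q_1$ be the resulting mixture law of $(S,U)$, let $Q_0$ be the mixture over null partners, and let $Q_*=N(0,I_{2k})$. For $\eta>0$, put $h=2s^2(1+\eta)/\eta$. Then*
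$$
\mathrm{KL}(Q_1\|Q_0)\le\log4+d_w(1+\eta+h)-d_w(1+\eta), \tag{8}
$$
$$
\mathrm{KL}(Q_1\|Q_*)\le\log4+d_w(1+\eta+h). \tag{9}
$$
*If $\psi$ is constant, the terms $\log4$ may be omitted.*

*Proof.* Let $\rho=(1+\eta)^{-1/2}$, $\sigma=\sqrt{1-\rho^2}$ and $t=s/\sigma$, so that $h=2t^2$. Put $a_1=\sin\psi/\sigma$ and $a_2=(\cos\psi-1)/\sigma$. Both lie in $[-t,t]$. Given $(\nu,\psi)$, draw independently
$$
V\sim N(\nu/\rho,I_k),\qquad W_1\sim N(a_1\nu,I_k),\qquad W_2\sim N(a_2\nu,I_k).
$$
With an independent $Z$, the pair $(\sigma W_1+\rho Z,\ \rho V+\sigma W_2)$ has law $Q_1$. It has law $Q_0$ if $W=(W_1,W_2)$ is replaced by standard normal noise. It has law $Q_*$ if $V$ is replaced as well.

Let $R(\cdot\mid V)$ be the conditional density of $W$ given $V$, relative to $N(0,I_{2k})$, and put $J=\mathbb E\log R(W\mid V)$. Data processing and the chain rule give
$$
\mathrm{KL}(Q_1\|Q_0)\le J,\qquad \mathrm{KL}(Q_1\|Q_*)\le J+d_w(1+\eta).
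$$
If $(a_1,a_2)$ is constant, an orthogonal transformation moves all of the signal in $(V,W_1,W_2)$ into one block. The chain rule then gives
$$
J=d_w(1+\eta+a_1^2+a_2^2)-d_w(1+\eta), \tag{10}
$$
which proves the last assertion.

In general, let $\bar R$ be the average of $R$ over the four sign changes $(\pm W_1,\pm W_2)$. It is a log-convex conditional density, and $R\le4\bar R$. For fixed $\nu$ and $V$, the function
$$
(a_1,a_2)\mapsto\mathbb E_{Z_1,Z_2}\log\bar R(a_1\nu+Z_1,a_2\nu+Z_2\mid V)
$$
is convex and even in each argument. Its maximum over $[-t,t]^2$ is therefore attained at $(t,t)$. Thus $J-\log4$ is at most the expectation of $\log\bar R(W\mid V)$ in the experiment with $a_1=a_2=t$. By (F4), applied conditionally on $V$, this is at most the value of (10) in that experiment. ∎

**Lemma 2.** *Let $N_0=6\lceil6/(p-\alpha)^2\rceil$. If one test separates every point of $\Theta$, then*
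$$
D(\sqrt{N_0}\,K_s(\Theta))\ge s^{-2}\qquad\text{for all }s\in(0,1].
$$

*Proof.* Let $N=N_0/6$. Using auxiliary noise, an observation at $\sqrt N\theta$ can be split into $N$ independent observations at $\theta$. Reject when the average of the test over these copies exceeds $(\alpha+p)/2$. By Hoeffding's inequality, the error probabilities at $\sqrt N\theta$ and at its null partner are at most $e^{-3}<0.05$.

Take any finitely supported $w$ on $\sqrt NK_s(\Theta)$. Attach to each support point an angle with $|\sin\psi|\le s$ that places it in $\sqrt N\Theta$. Data processing, (8) with $\eta=1$, and (F3) give
$$
1+\log4<\mathrm{kl}(0.95,0.05)\le\log4+d_w(2+4s^2)-d_w(2)\le\log4+s^2d_w(6).
$$
Take the infimum over $w$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Put $\eta=\epsilon/2$ and $s_0=\eta/\sqrt{2(1+\eta)}$, so that $h=\eta s^2/s_0^2$ in Lemma 1. Fix $s$ with $K_s(\Theta)\ne\emptyset$ and a finitely supported $w$ on this set. Attach angles as in the proof of Lemma 2.

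If $s\le s_0$, then (8) and (F3) give
$$
\mathrm{kl}(p,\alpha)\le\mathrm{KL}(Q_1\|Q_0)\le\log4+(s/s_0)^2d_w(1+\epsilon). \tag{11}
$$

If $s>s_0$, divide $(-\pi/2,\pi/2]$ into $m=\lceil\pi/(2s_0)\rceil$ intervals of half-width at most $s_0$. Let $q_j$ be the probability of interval $j$, and let $w_j$ be the conditional law of $\nu$ given that interval. Rotating $(S,U)$ by the interval's midpoint preserves $Q_*$ and leaves angles of absolute value at most $s_0$. Convexity of divergence and (9) give
$$
\mathrm{kl}(p,\alpha)\le\mathrm{KL}(Q_1\|Q_*)\le\log4+\sum_jq_jd_{w_j}(1+\epsilon).
$$
The sum equals $d_w(1+\epsilon)$ plus the mutual information between $j$ and $\sqrt{1+\epsilon}\,\nu+Z$. That information is at most $\log m$.

In both cases, $\mathrm{kl}(p,\alpha)\le\log(4m)+(s/s_0)^2d_w(1+\epsilon)$. Taking infima over $w$ and $s$ proves part 1.

*Part 2.* The index is finite because $\Theta$ is nonempty. If $\iota(\Theta)<4$, the claim is trivial for large $C$. Otherwise apply Proposition 1 to the sets $K_{2^{-j}}(\Theta)$, $j\ge0$, with $d_j=4^j\iota(\Theta)$. Here and below, empty sets are omitted. The summability condition holds because $\sum_je^{-4^j}<1$. Every alternative has
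$$
2^{-j-1}<|\sin\psi|\le2^{-j} \tag{12}
$$
for some $j\ge0$. For $(\nu,\psi)\in\Theta$ and this $j$, we have $\nu\in K_{2^{-j}}(\Theta)$ and $d_j\sin^2\psi\ge\iota(\Theta)/4$. ∎

### A.4 Proofs of Theorems 2 and 3

Take $c,C$ from Proposition 1 with $\epsilon=1$. Choose $A\ge8$ with $(C/\alpha)e^{-cA/4}\le1-p$.

*Theorem 2.* Suppose a level-$\alpha$ test has power at least $p$ on $\sqrt nK\times\{\psi\}$. Lemma 2 gives $D(\sqrt{N_0n}K)\ge1/\sin^2\psi$. Hence $\lambda_K(1/\sin^2\psi)\le N_0n_K(\psi)$. The middle inequality holds by definition.

For the last inequality, let $\lambda_j=\lambda_K(4^j)$. It is positive because $D(\sqrt\lambda K)\le\lambda/2$, and finite by (13). By (4), the set $\sqrt{2A\lambda_j}K$ has information at least $d_j=A4^j$. Apply Proposition 1 to these sets. Under (12), we have $d_j\sin^2\psi\ge A/4$, so the power is at least $p$ for all $n\ge4A\lambda_j$. Finally, $\lambda_j\le\lambda_K(1/\sin^2\psi)$. ∎

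*Theorem 3, part 1.* Let $\Theta_i$ be the set of alternatives separated by $\varphi_i$. By Lemma 2 and (4), the set
$$
\sqrt{N_0A(1+4^{-j}\log i)}\;K_{2^{-j}}(\Theta_i)
$$
has information at least $d_{ij}=A(4^j+\log i)$. Moreover,
$$
\sum_{i,j}e^{-d_{ij}/4}\le\sum_{i\ge1}i^{-2}\sum_{j\ge0}e^{-2\cdot4^j}<1.
$$
Apply Proposition 1 to these sets. Under (12), $d_{ij}\sin^2\psi\ge A/4$ and $4^{-j}<4\sin^2\psi$. The claim therefore holds with $\kappa=8N_0A$.

*Theorem 3, part 2.* Let $b=\Phi^{-1}(p)-\Phi^{-1}(\alpha)$. The test $\varphi_i=\mathbf 1\{S_i>\Phi^{-1}(1-\alpha)\}$ separates $\theta_i=(be_i/\sin\psi,\psi)$. Suppose a level-$\alpha$ test has power at least $p$ at every $\sqrt n\,\theta_i$.

The Neyman–Pearson lemma, applied to the null with the same mean of $U$, gives $n\ge1$. Next, the uniform mixture of these $M$ alternatives has chi-square divergence
$$
\chi^2=\{\exp(nb^2/\sin^2\psi)-1\}/M
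$$
from the null distribution $Q_*$. Cauchy–Schwarz gives $p-\alpha\le\sqrt{\chi^2}/2$. Therefore
$$
n\ge b^{-2}\sin^2\psi\,\log\{1+4(p-\alpha)^2M\}\ge b^{-2}(p-\alpha)^2\sin^2\psi\,\log M.
$$
Averaging the two lower bounds proves the claim. ∎

### A.5 Proof of Theorem 4

Let $\epsilon'=\epsilon/3$, and let $s_0$ be the constant of Section A.3 for $\epsilon'$. Put $\tau_j=2^{-j}s_0/9$ and $K_j=\{\nu:\operatorname{err}(\nu)<\tau_j\}$ for $j\ge0$.

Consider the test that rejects when $\operatorname{dist}(\hat\omega,\omega_0)>\tau_j$. For $\nu\in K_j$, it rejects with probability at most $1/4$ at $(\nu,0)$ and at least $3/4$ at $(\nu,3\tau_j)$. The angle is constant, so (11) holds with $s=3\tau_j$ and without the term $\log4$. Since $\mathrm{kl}(3/4,1/4)>1/2$,
$$
D(\sqrt{1+\epsilon'}K_j)\ge d_j:=\frac{s_0^2}{18\tau_j^2}=4.5\cdot4^j.
$$

Apply Proposition 1 to the sets $\sqrt{1+\epsilon'}K_j$ with tolerance $\epsilon'$, noting that $(1+\epsilon')^2\le1+\epsilon$. Use the resulting test at every $\omega_0$, with one common uniform variable for randomization. The test is unchanged by $(S,U)\mapsto(-S,-U)$, so the accepted angles form a well-defined set modulo $\pi$. Conditional similarity gives exact coverage.

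The sets $K_j$ are symmetric, so the sign convention in (1) plays no role. For $\nu\in K_j$ and $n\ge1+\epsilon$, Fubini's theorem, as in Pratt (1961), gives
$$
\mathbb E_{\sqrt n\nu,\omega}[\operatorname{length}(\mathrm{CS})]\le\frac C\alpha\int_{-\pi/2}^{\pi/2}e^{-cd_j\sin^2\psi}\,d\psi\le\frac{C'}\alpha\tau_j,
$$
where $C'$ depends only on $\epsilon$. If $\operatorname{err}(\nu)<\tau_0$, the infimum of $\tau_j$ over those $j$ with $\nu\in K_j$ is at most $2\operatorname{err}(\nu)$. Otherwise the length is at most $\pi\le(\pi/\tau_0)\operatorname{err}(\nu)$. ∎

### A.6 Proof of Proposition 2

These calculations use the thresholding and second-moment methods of the detection literature cited in Section 3. They do not depend on Sections A.1–A.5.

*Sparse directions, upper bound on $\lambda_K$.* We show that if every $\nu\in K'\subset\mathbb R^k$ has at most $r$ nonzero entries, then for $x>0$,
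$$
\inf_{\nu\in K'}|\nu|^2\ge6x+10r\log(1+\sqrt{kx}/r)\quad\Longrightarrow\quad D(K')\ge x. \tag{13}
$$
Put $y=\sqrt{kx}/r$, $T=4\log(1+y)$, $k'=ke^{-T/2}$ and $f(z)=(z^2-T)_+$. For $v\ge0$, we have $\Pr\{f(Z_1)>v\}\le e^{-(T+v)/2}$. Thus, for $0\le u\le1/4$,
$$
\log\mathbb Ee^{uf(Z_1)}-u\mathbb Ef(Z_1)\le\mathbb E[e^{uf(Z_1)}-1-uf(Z_1)]\le8u^2e^{-T/2}.
$$
Also, $\mathbb Ef(\nu_i+Z_i)-\mathbb Ef(Z_i)$ is at least $\nu_i^2-T$, and is zero when $\nu_i=0$. Applying (F4) to $u\sum_if(z_i)$ gives
$$
D(K')\ge u\Big(\inf_{K'}|\nu|^2-rT\Big)-8k'u^2.
$$
Take $u=\frac14\min\{1,\sqrt{x/k'}\}$. Then $8k'u^2\le x/2$, so the right side is at least $x$ when $\inf|\nu|^2\ge rT+6\max\{x,\sqrt{k'x}\}$. Since $\sqrt{k'x}=ry/(1+y)\le r\log(1+y)$, (13) follows.

*Sparse directions, lower bound.* For independent $\nu,\tilde\nu\sim w$, Jensen's inequality gives $\mathrm{KL}(P_w\|P_0)\le\log\mathbb Ee^{\nu'\tilde\nu}$. Let $\nu$ have a uniformly chosen support of size $r$, independent random signs, and nonzero entries of magnitude $\sqrt{\lambda/r}$. Expectations of convex functions of a sum are no larger under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence
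$$
D(\sqrt\lambda K)\le\frac{r^2}k\{\cosh(\lambda/r)-1\}\le\frac{r^2}k(e^{\lambda/r}-1)^2. \tag{14}
$$
Thus $D(\sqrt\lambda K)\ge x$ requires $\lambda\ge r\log(1+\sqrt{kx}/r)$. It also requires $\lambda\ge2x$, because $D(\sqrt\lambda K)\le\lambda/2$. This proves the second row. The first row is the case $r=k$.

*Ordered directions, upper bound.* Let $m=\lfloor\log_2k\rfloor+1$. Let $\mathsf P$ be the orthogonal projection onto vectors that are constant on each of the $m$ blocks $\{2^l,\dots,2^{l+1}-1\}\cap\{1,\dots,k\}$. For $\nu\in K$, every entry after the first is at most the mean of the preceding block. Each block is at most twice as long as its predecessor. Hence $1\le\nu_1^2+2|\mathsf P\nu|^2\le3|\mathsf P\nu|^2$. Data processing and (13), used in dimension $m$ with $r=m$, give $\lambda_K(x)\le18x+30\sqrt{mx}$.

*Ordered directions, lower bound.* Suppose $D(\sqrt\lambda K)\ge x\ge1$, so that $\lambda\ge2x\ge2$. If $\lambda>m$, then $\lambda\ge\sqrt{2mx}$, as required.

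Otherwise let $r=\lceil\lambda\rceil\le m$. For $0\le l<m$, let $u_l$ have its first $2^l$ entries equal to $2^{-l/2}$ and its other entries zero. Then $u_l'u_j=2^{-|l-j|/2}$. Choose a uniform $r$-element set $E$ of indices, and rescale $\sum_{l\in E}u_l$ to norm $\sqrt\lambda$. This gives $\nu\in\sqrt\lambda K$. The sum has squared norm at least $r$, so for an independent copy,
$$
\nu'\tilde\nu\le\sum_{l\in E}W(l),\qquad W(l)=\sum_{j\in\tilde E}2^{-|l-j|/2}.
$$
We have $0\le W(l)\le6$, and the average of $W(l)$ over $l$ is at most $6r/m$. By convexity, $e^{W(l)}\le1+W(l)(e^6-1)/6$. Hoeffding's comparison, applied given $\tilde E$, yields
$$
x\le\log\mathbb Ee^{\nu'\tilde\nu}\le r\log\{1+(r/m)(e^6-1)\}\le4e^6\lambda^2/m.
$$
Together with $\lambda\ge2x$, this proves the third row. ∎

## References

Abdalla, P., Paouris, G., and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

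*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics* 38.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS* 6.

Andrews, D. W. K., Marmer, V., and Yu, Z. (2019). On optimal inference in the linear IV model. *Quantitative Economics* 10.

Andrews, D. W. K., Moreira, M. J., and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74.

Aradillas Fernández, A. (2026). Approximate minimax regret for conditionally similar tests. arXiv:2611.06557.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

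Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.

Cai, T. T., and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. *Econometrica* 75.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53.

Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society B* 86.

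Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mikusheva, A., and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Montiel Olea, J. L. (2020). Admissible, similar tests: a characterization. *Econometric Theory* 36.

Moreira, H., and Moreira, M. J. (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. *Journal of Econometrics* 213.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

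Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics* 47.
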